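\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{pro}{Proposition}
\theoremstyle{definition}
\newtheorem{re}{Remark}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf SHARP ASYMPTOTICS OF INTERMEDIATE EFFICIENCY}
\centerline{\large\bf UNDER ALTERNATIVES WITH ARBITRARY TAILS}
\vspace{.4cm}

\begin{quotation}
\noindent{\bf Abstract.}
We determine the order of the ratio of sample sizes of the Kolmogorov-Smirnov and Neyman-Pearson tests for uniformity, at vanishing levels, for every sequence of local alternative densities. The ratio is governed by a Kullback-Leibler information truncated at the significance level, and the constants in our upper and lower bounds are best possible for every power. Exact limits are expressed through a subordinator. For contamination alternatives the intermediate efficiency is infinite if and only if the density is not square integrable, and under power tails we find its exact rate of divergence.
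\end{quotation}

\section{Introduction and testing problem}\label{S1}

This paper asks how many observations the Kolmogorov-Smirnov (KS) test for uniformity needs to match the Neyman-Pearson (NP) test based on $n$ observations. We work in the intermediate setting of Kallenberg \cite{Ka}, in the pathwise form of Inglot et al. \cite{ILC}. Thus the alternatives approach the hypothesis, the level tends to 0 and the power stays away from 0 and 1.

For bounded alternatives the limiting ratio of sample sizes was found by Inglot and Ledwina \cite{IL06}. Inglot \cite{I19} considered densities $1-\theta_n+\theta_nf$ and extended their formula to $f\in L_2[0,1]$. His main theorem says that the ratio tends to infinity if $f(t)$ is of exact order $t^{-r}$ near 0, for some $r\in[1/2,1)$, and is bounded elsewhere. His argument bounds the ratio only from below, up to an unspecified constant. \'Cmiel et al. \cite{CIL} obtained an infinite efficiency, in a weak sense, for a weighted statistic. Later Inglot \cite{I20} showed that the moderate deviation theorem for the NP statistic, the usual tool here, can fail in the full range even for $f\in L_2[0,1]$.

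We remove all assumptions on the tails and on the form of the alternatives. Theorem \ref{t1} bounds the ratio from both sides with optimal constants, and Theorem \ref{t2} identifies its exact asymptotics. For a fixed $f$ we characterize both infinite efficiency (Theorem \ref{t3}) and the validity of a Kullback-Leibler formula for the ratio (Theorem \ref{t4}). The latter formula holds for all densities covered by the main theorem of \cite{I19}.

Several results on the NP test alone are related to ours. Janssen \cite{J} extended Stein's lemma to a fixed pair of distributions with infinite information. Ditzhaus and Janssen \cite{DJ} described infinitely divisible limits of unnormalized log-likelihood ratios of mixtures, which correspond to fixed levels. Pensia et al. \cite{PJL} determined the sample size of the optimal test up to constant factors in terms of other divergences. Accordingly, for the NP test our contribution lies in the limits and the optimal constants, rather than in the order of magnitude. The constants come from inequalities of Dance \cite{Da} and Ling \cite{Li}.

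\medskip
Let $X_1,X_2,\dots$ be independent with a common distribution $P$ on $[0,1]$, and let $P_0$ be the uniform distribution. The hypothesis is $H_0:P=P_0$. Consider alternatives $P_n\ne P_0$ with densities $p_n$ and distribution functions $F_n$, and levels $\alpha_n\in(0,1)$. Put
$$\Delta_n=\sup_t|F_n(t)-t|,\qquad L_n=\log(1/\alpha_n).$$
Let $\beta_n$ be the power of the NP test of $P_0$ against $P_n$ at the level $\alpha_n$, based on $n$ observations and randomized if necessary.

The KS statistic is $K_N=\sqrt N\sup_t|\hat F_N(t)-t|$, where $\hat F_N$ is the empirical distribution function. Define $u_{N,n}$ by $P_0^N(K_N\ge u_{N,n})=\alpha_n$. As in \cite{I19}, $N_n$ is the least integer such that
\begin{equation}\label{Nn}
P_n^N(K_N\ge u_{N,n})\ge\beta_n\quad\mbox{for all } N\ge N_n.
\end{equation}
We call $(P_n,\alpha_n)$ an {\it intermediate sequence} if
\begin{equation}\label{int}
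\Delta_n\to0,\qquad\alpha_n\to0,\qquad 0<\liminf\beta_n\le\limsup\beta_n<1.
\end{equation}
The index $n$ may run through any infinite set of positive integers, and we always assume $L_n\ge2$. The sequences in Theorems 1 and 2 of \cite{I19} are intermediate by Propositions 1--4 of that paper.

Section \ref{S2} treats arbitrary alternatives and Section \ref{S3} contamination by a fixed density. Section \ref{S4} gives explicit rates. Sections \ref{S5}--\ref{S8} contain the proofs. We write $x_n\sim y_n$ if $x_n/y_n\to1$, and $x_n\asymp y_n$ if this ratio is eventually bounded away from 0 and $\infty$. Also $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$.

\section{General case}\label{S2}

Define
\begin{equation}\label{Dn}
D_n=\int_0^1p_n(t)\log\big(p_n(t)\wedge\alpha_n^{-1}\big)\,dt,\qquad \cE_n=\frac{D_n}{2\Delta_n^2}.
\end{equation}
We always have $0<D_n\le L_n$, see (\ref{phi}). For $\beta\in(0,1)$ let $b,c>0$ be determined by
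$$e^{-b}=(1+c)e^{-c}=1-\beta.$$

\begin{thm}\label{t1}
For every intermediate sequence $N_n/n\asymp\cE_n$. If $\beta_n\to\beta$, then
\begin{equation}\label{main}
\frac1{\max\{1+b,c\}}\le\liminf_{n\to\infty}\frac{N_n}{n\cE_n}\le\limsup_{n\to\infty}\frac{N_n}{n\cE_n}\le\frac1{\min\{1,b\}}.
\end{equation}
\end{thm}

For instance, at power $1/2$ the ratio $N_n/n$ eventually lies between $0.59\,\cE_n$ and $1.45\,\cE_n$, whatever the alternatives. Theorem \ref{t5} shows that neither bound in (\ref{main}) can be improved for any $\beta$.

The position of the ratio between the bounds depends on how often a single observation contributes a positive fraction of $L_n$ to the log-likelihood ratio. Put
$$T_n(x)=\frac{L_n}{D_n}\,P_n\big(\log p_n(X_1)>xL_n\big),\qquad 0<x<\infty.$$
Let $\cN$ be the set of measures $\nu$ on $(0,\infty]$ with $\int(x\wedge1)\,d\nu\le1$, and consider the condition
\begin{equation}\label{tail}
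T_n(x)\to\nu((x,\infty])\quad\mbox{whenever }\nu(\{x\})=0.
\end{equation}

\begin{pro}\label{p1}
Every intermediate sequence has a subsequence which satisfies (\ref{tail}) for some $\nu\in\cN$.
\end{pro}

For $\nu\in\cN$ let $Z(t)$, $t\ge0$, be the subordinator with L\'evy measure $\nu$ and drift $1-\int(x\wedge1)\,d\nu$. Jumps of infinite size are allowed. We call $\nu$ {\it exceptional} if the drift is 0, $\nu$ is finite, and 1 is a finite sum of atoms of $\nu$, possibly with repetitions.

\begin{thm}\label{t2}
Let an intermediate sequence satisfy (\ref{tail}) and $\beta_n\to\beta$. Then every limit point $\tau$ of $n\cE_n/N_n$ lies in $(0,\infty)$ and satisfies
\begin{equation}\label{tau}
\Pr(Z(\tau)>1)\le\beta\le\Pr(Z(\tau)\ge1).
\end{equation}
If $\nu$ is not exceptional, then (\ref{tau}) has exactly one solution $\tau=\tau(\nu,\beta)$, and
\begin{equation}\label{exact}
\frac{N_n}{n}\sim\frac{\cE_n}{\tau(\nu,\beta)}.
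\end{equation}
In particular, $N_n/n\sim\cE_n$ for every intermediate sequence such that $T_n(x)\to0$ for all $x>0$.
\end{thm}

Both theorems are proved in Section \ref{S5}.

\begin{re}
The number $\tau(\nu,\beta)$ is the $\beta$-quantile of the time at which $Z$ passes the level 1. For exceptional $\nu$ the process can stay at this level for a positive time, and we assert only (\ref{main}) and (\ref{tau}).
\end{re}

\section{Contamination case}\label{S3}

Let $f$ be any density on $[0,1]$ other than the uniform one, and let
\begin{equation}\label{cont}
p_n=p_{\theta_n},\qquad p_\theta=1-\theta+\theta f,\qquad 0<\theta_n<1.
\end{equation}
With $A(t)=\int_0^tf(u)\,du-t$ we have $\Delta_n=\theta_n\|A\|_\infty$. So the first condition in (\ref{int}) means that $\theta_n\to0$.

\begin{thm}\label{t3}
For every $f$ and every intermediate sequence of the form (\ref{cont}),
$$\lim_{n\to\infty}\frac{N_n}n=\frac{\int_0^1(f(t)-1)^2dt}{4\|A\|_\infty^2}\in(0,\infty].$$
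Thus the intermediate efficiency is infinite if and only if $f\notin L_2[0,1]$.
\end{thm}

The finite case of this formula is due to Inglot \cite[Theorem 2]{I19}. To describe the rate in the infinite case, introduce the two Kullback-Leibler numbers
$$I(\theta)=\int_0^1p_\theta\log p_\theta\,dt\in(0,\infty],\qquad J(\theta)=-\int_0^1\log p_\theta\,dt\in(0,\infty).$$

\begin{thm}\label{t4}
The relation
\begin{equation}\label{KL}
\frac{N_n}n\sim\frac{I(\theta_n)}{2\theta_n^2\|A\|_\infty^2}
\end{equation}
holds for all intermediate sequences of the form (\ref{cont}) if and only if
\begin{equation}\label{IJ}
\limsup_{\theta\to0}I(\theta)/J(\theta)<\infty.
\end{equation}
\end{thm}

\begin{re}
The right-hand side of (\ref{KL}) is the local ratio of the Bahadur slopes \cite{Ba}, obtained when the level tends to 0 first and $\theta$ afterwards. Theorem \ref{t4} says exactly when the two limits may be taken together at arbitrary rates.
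\end{re}

The last theorem shows that (\ref{main}) is optimal already for one fixed density.

\begin{thm}\label{t5}
There is a density $f$ with the following property. For every $\beta\in(0,1)$ and every $\tau\in[\min\{1,b\},\max\{1+b,c\}]$, some intermediate sequence of the form (\ref{cont}) satisfies $\beta_n\to\beta$ and $N_n/(n\cE_n)\to1/\tau$.
\end{thm}

Theorems \ref{t3}--\ref{t5} are proved in Section \ref{S7}.

\section{Explicit rates and examples}\label{S4}

Throughout this section the sequence is intermediate and of the form (\ref{cont}). We begin with power tails. Put $m(y)=P_0(f(X_1)>1+y)$. The condition on $f$ in the main theorem of \cite{I19} implies the assumption of (i) below.

\begin{pro}\label{p2}
Relation (\ref{KL}) holds in each of the following cases.

(i) $m(y)\asymp y^{-1/r}$ as $y\to\infty$, with $r\in[1/2,1)$. Then $N_n/n\asymp\theta_n^{1/r-2}$ for $r>1/2$, and $N_n/n\asymp\log(1/\theta_n)$ for $r=1/2$.

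(ii) $m$ is regularly varying at $\infty$ with index $-1/r$, where $r\in(1/2,1)$. Then
$$\frac{N_n}n\sim\frac{\pi r}{2(1-r)|\sin(\pi/r)|}\cdot\frac{m(1/\theta_n)}{\theta_n^2\|A\|_\infty^2}.$$

(iii) $m(y)\sim Cy^{-2}$ with $C>0$. Then $N_n/n\sim C\log(1/\theta_n)/(2\|A\|_\infty^2)$.
\end{pro}

\noindent{\bf Example 1.} For $f(t)=(1-r)t^{-r}$ we have $\|A\|_\infty=r(1-r)^{1/r-1}$. Hence
$$\frac{N_n}n\sim\begin{cases}2\log(1/\theta_n),&r=1/2,\\[2mm]
\dfrac{\pi(1-r)^{1-1/r}}{2r|\sin(\pi/r)|}\,\theta_n^{1/r-2},&1/2<r<1.\end{cases}$$
The table compares this expression with the ratios simulated in \cite[Table 5]{I19} at power 50\%. It is only an illustration, since the level there is $0.05$.
\begin{center}
\begin{tabular}{l|cccc}
$(r,\theta)$&$(0.7,0.1)$&$(0.7,0.05)$&$(0.6,0.1)$&$(0.6,0.05)$\\\hline
formula&14.4&21.4&12.0&15.1\\
simulation&12.7&19.8&9.1&12.7
\end{tabular}
\end{center}

For heavier tails the level and the power enter the leading term. Put
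$$H(y)=\int_{\{\log f>y\}}f\,dt,\qquad d_n=\log(1/\theta_n),\qquad G_n=\int_{d_n}^{d_n+L_n}H(y)\,dy.$$

\begin{pro}\label{p3}
Let $H$ be regularly varying at $\infty$ with index $-\lambda<0$. If $\beta_n\to\beta$ and $L_n/d_n\to a\in[0,\infty]$, then
$$\frac{N_n}n\sim\frac{G_n}{2\tau(\nu,\beta)\,\theta_n\|A\|_\infty^2},$$
where
$$\nu((x,\infty])=\begin{cases}(1+ax)^{-\lambda}\big/\int_0^1(1+av)^{-\lambda}dv,&a<\infty,\\ (1-\lambda)_+\,x^{-\lambda},&a=\infty.\end{cases}$$
\end{pro}

For $a=0$ we get $\nu=\delta_\infty$ and $\tau(\nu,\beta)=-\log(1-\beta)$. The ratio then depends on the power even if $\lambda>1$, in which case $I(\theta)$ is finite.

\medskip\noindent{\bf Example 2.} Suppose a standard normal hypothesis is contaminated by Student's distribution with $q$ degrees of freedom. After transformation by the normal distribution function $\Phi$ we have $\log f(\Phi(x))\sim x^2/2$ as $|x|\to\infty$, so $\lambda=q/2$. In the Cauchy case $H(y)\sim\sqrt2/(\pi\sqrt y)$. If moreover $a=\infty$, then $Z(t)$ is distributed as $\pi t^2/(8\zeta^2)$ with $\zeta$ standard normal. Therefore
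$$\frac{N_n}n\sim\frac{\sqrt{\log(1/\alpha_n)}}{2\sqrt\pi\,\Phi^{-1}((1+\beta)/2)\,\theta_n\|A\|_\infty^2}.$$

\section{Proofs of Theorems \ref{t1} and \ref{t2}}\label{S5}

We use one proposition for each of the two tests. Both are proved in Section \ref{S6}.

\begin{pro}\label{p4}
For every intermediate sequence $N_n\sim L_n/(2\Delta_n^2)$.
\end{pro}

\begin{pro}\label{p5}
Under the assumptions of Theorem \ref{t2}, every limit point $\tau\in[0,\infty]$ of $\tau_n=nD_n/L_n$ lies in $(0,\infty)$ and satisfies (\ref{tau}).
\end{pro}

\subsection{Proof of Theorem \ref{t2}}

By Proposition \ref{p4}, $n\cE_n/N_n\sim\tau_n$. So Proposition \ref{p5} gives the first assertion, and it remains to prove uniqueness in (\ref{tau}).

If $\nu=0$, then $Z(t)=t$ and the only solution is $\tau=1$, for every $\beta$. Passing to subsequences on which $\beta_n$ converges, we obtain the last assertion of the theorem.

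Let $\nu\ne0$ be not exceptional, and suppose that $t<t'$ both solve (\ref{tau}). Write $Z(t')=Z(t)+Z'$, where $Z'$ is independent of $Z(t)$ and distributed as $Z(t'-t)$. If the drift is positive or $\nu$ is infinite, then $Z'>0$ a.s. Otherwise $Z(t)$ is compound Poisson and has no atom at 1. In both cases $Z(t)\ge1$ implies $Z(t')>1$ a.s. Since $\nu\neq0$, we have $q=\Pr(Z'>1)>0$. Hence
$$\beta\ge\Pr(Z(t')>1)\ge\Pr(Z(t)\ge1)+q\Pr(Z(t)<1)\ge\beta+q(1-\beta),$$
which is impossible. \hfill$\Box$

\subsection{Proof of Theorem \ref{t1}}

We need two inequalities. The first is the equal means case of Samuels' conjecture \cite{Sa}, proved by Ling \cite[Theorem 1.1]{Li}. The second is due to Dance \cite[Theorem 1]{Da}.

\medskip\noindent{\bf Theorem A.} {\it If $\xi_1,\dots,\xi_k$ are independent and nonnegative with a common mean $a<1/k$, then}
$$\Pr(\xi_1+\dots+\xi_k<1)\ge\min_{1\le j\le k}\Big(1-\frac a{1-(k-j)a}\Big)^j.$$

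\noindent{\bf Theorem B.} {\it If $S$ is a finite sum of independent random variables with values in $[0,1]$ and $ES=\lambda$, then $\Pr(S\le1)\le\max\{e,1+\lambda\}e^{-\lambda}$.}

\medskip
Let $\beta_n\to\beta$ and let $\tau$ be a limit point of $n\cE_n/N_n$. By Proposition \ref{p1} and Theorem \ref{t2}, $\tau\in(0,\infty)$ and (\ref{tau}) holds for some $\nu\in\cN$. Replace every jump $x$ of $Z$ by $x\wedge1$, and denote the value of the new process at time $\tau$ by $W$. Then $EW=\tau$, $W\le Z(\tau)$ and $\{W\ge1\}=\{Z(\tau)\ge1\}$. Thus
\begin{equation}\label{W}
\Pr(W<1)\le1-\beta\le\Pr(W\le1).
\end{equation}
Splitting $[0,\tau]$ into $k$ equal parts, write $W=\xi_1+\dots+\xi_k$ with i.i.d. nonnegative summands of mean $a=\tau/k$.

Suppose that $\tau<1$ and take $k$ so large that $a<1-\tau$. Since $\log(1-y)\ge-y/(1-y)$, the $j$-th expression in Theorem A is at least
$$\exp\Big\{-\frac{ja}{1-\tau-a+ja}\Big\}\ge\exp\Big\{-\frac{\tau}{1-a}\Big\}.$$
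Letting $k\to\infty$ and using (\ref{W}), we get $e^{-\tau}\le1-\beta$, that is, $\tau\ge b$. So in all cases $\tau\ge\min\{1,b\}$.

Next put $S=\sum_i(\xi_i\wedge1)\le W$. All cumulants of $\xi_1$ lie in $[0,\tau/k]$, so $E\xi_1^l\le\tau/k+O(k^{-2})$ for every fixed integer $l\ge1$. As $(y-1)_+\le y^l/l$ for $y\ge0$,
$$0\le\tau-ES=kE(\xi_1-1)_+\le\tau/l+O(1/k).$$
Hence $ES\to\tau$ as $k\to\infty$. Theorem B and (\ref{W}) now give
$$1-\beta\le\max\{e^{1-\tau},(1+\tau)e^{-\tau}\},$$
that is, $\tau\le\max\{1+b,c\}$. This proves (\ref{main}). The relation $N_n/n\asymp\cE_n$ follows by passing to subsequences on which $\beta_n$ converges. \hfill$\Box$

\begin{re}
Theorem A serves only to obtain the optimal upper constant in (\ref{main}). Markov's inequality gives the constant $1/\beta$, which suffices everywhere else in the paper.
\end{re}

\section{Proofs of Propositions \ref{p1}, \ref{p4} and \ref{p5}}\label{S6}

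\subsection{Auxiliary lemmas and proof of Proposition \ref{p1}}

For $u\ge0$ and $L\ge2$ put
$$\phi(u)=u\log u-u+1,\qquad\phi_L(u)=u(\log u\wedge L)-u+1.$$
Then $\phi_L(u)>0$ for $u\ne1$, and
\begin{equation}\label{phi}
D_n=\int_0^1\phi_{L_n}(p_n)\,dt.
\end{equation}
We shall also use the elementary bounds
\begin{equation}\label{el}
\phi_L(u)\le\phi(u)\le(u-1)^2\quad(u\ge0),\qquad \phi_L(u)\le L(u-1)\quad(u\ge1).
\end{equation}
Let $\mu_n$ be the image of the probability measure $D_n^{-1}\phi_{L_n}(p_n(t))\,dt$ under the map $t\mapsto(\log p_n(t))_+/L_n$. We regard it as a measure on the compact space $[0,\infty]$. The formula $\nu(dx)=\mu(dx)/(x\wedge1)$, $x\in(0,\infty]$, defines a bijection between probability measures $\mu$ on $[0,\infty]$ and measures $\nu\in\cN$. Under this bijection $\mu(\{0\})$ is the drift of $Z$.

\begin{lm}\label{l1}
Condition (\ref{tail}) is equivalent to the weak convergence $\mu_n\to\mu$.
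\end{lm}

\noindent{\bf Proof.} Fix $x>0$. Uniformly on the set where $y=\log p_n/L_n>x$ we have $\phi_{L_n}(p_n)=L_np_n(y\wedge1)(1+o(1))$. Therefore
$$T_n(x)=(1+o(1))\int_{(x,\infty]}\frac{\mu_n(dy)}{y\wedge1},$$
and weak convergence implies (\ref{tail}). Conversely, $(\mu_n)$ is relatively compact, and by what has just been shown (\ref{tail}) identifies all its limit points. \hfill$\Box$

\medskip
Proposition \ref{p1} follows from Lemma \ref{l1} and compactness.

For $s>0$ put $k_s(x)=(1-e^{-sx})/(s(x\wedge1))$, with $k_s(0)=1$ and $k_s(\infty)=1/s$. This function is continuous and positive on $[0,\infty]$, and
\begin{equation}\label{LZ}
Ee^{-sZ(t)}=\exp\Big\{-st\int k_s\,d\mu\Big\}.
\end{equation}
The next lemma holds uniformly in $u$, which is why we need no assumptions on $p_n$.

\begin{lm}\label{l2}
Fix $s>0$. Let $h=s/L$ and $\psi(u)=(u-u^{1-h})/h-u+1$. Then
$$\lim_{L\to\infty}\ \sup_{u\ge0,\,u\ne1}\Big|\frac{\psi(u)}{\phi_L(u)}-k_s\Big(\frac{(\log u)_+}L\Big)\Big|=0.$$
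\end{lm}

\noindent{\bf Proof.} Put $M=\sqrt L$ and $x=(\log u)_+/L$, and assume $h\le1/2$.

Let $|\log u|\le M$. Both $\psi$ and $\phi_L$ vanish at 1 together with their first derivatives, and $\psi''(u)/\phi_L''(u)=(1-h)u^{-h}\to1$ uniformly in this range. Hence $\psi/\phi_L\to1$ uniformly. Also $k_s(x)\to1$, since $x\le1/M$.

Let $u<e^{-M}$. Then $|u-u^{1-h}|/h\le\sqrt u\,|\log u|$. So $\psi(u)$ and $\phi_L(u)$ tend to 1 uniformly, while $k_s(x)=1$.

Finally, let $u>e^M$. Then
$$\psi(u)/u=L(x\wedge1)k_s(x)-1+1/u,\qquad\phi_L(u)/u=L(x\wedge1)-1+1/u.$$
Since $L(x\wedge1)\ge M$ and $k_s$ is bounded, the ratio equals $k_s(x)+O(1/M)$. \hfill$\Box$

\subsection{Proof of Proposition \ref{p4}}

We use Massart's inequality \cite{Ma}, $P_0^N(K_N\ge v)\le2e^{-2v^2}$ for all $N$ and $v>0$, and the moderate deviation theorem of Inglot and Ledwina \cite{IL90}:
\begin{equation}\label{MD}
\log P_0^N(K_N\ge v)\sim-2v^2\quad\mbox{if }v\to\infty\mbox{ and }v/\sqrt N\to0.
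\end{equation}
As in \cite{I19}, we compare $K_N$ with $\sqrt N\Delta_n$. Their distance is at most $\sqrt N\|\hat F_N-F_n\|_\infty$, and under $P_n$ this variable has the null distribution of $K_N$. Hence
\begin{equation}\label{conc}
P_n^N\big(|K_N-\sqrt N\Delta_n|\ge v\big)\le2e^{-2v^2}.
\end{equation}

Fix $\varepsilon\in(0,1/2)$. Massart's inequality gives $u_{N,n}\le\sqrt{(L_n+\log2)/2}$. Thus $\sqrt N\Delta_n-u_{N,n}\to\infty$ uniformly in $N\ge(1+\varepsilon)^2L_n/(2\Delta_n^2)$. By (\ref{conc}), the power of the KS test tends to 1 uniformly in such $N$. Since $\limsup\beta_n<1$, eventually $N_n\le(1+\varepsilon)^2L_n/(2\Delta_n^2)+1$.

Now take $N=\lfloor(1-2\varepsilon)^2L_n/(2\Delta_n^2)\rfloor$ and $v=(1-\varepsilon)\sqrt{L_n/2}$. Then $v\to\infty$ and $v/\sqrt N=O(\Delta_n)\to0$. By (\ref{MD}), eventually $P_0^N(K_N\ge v)>\alpha_n$, so that $u_{N,n}>v$. By (\ref{conc}), the power at this $N$ is at most $2e^{-\varepsilon^2L_n}\to0$. Since $\liminf\beta_n>0$, eventually $N_n>N$. Letting $\varepsilon\to0$ ends the proof. \hfill$\Box$

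\subsection{Proof of Proposition \ref{p5}}

Put $S_n=L_n^{-1}\sum_{i=1}^n\log p_n(X_i)$. We start from the standard inequalities behind Stein's lemma:
\begin{equation}\label{St}
P_n^n(S_n\ge1)\le\beta_n\le P_n^n(S_n>z)+\alpha_n^{1-z},\qquad z<1.
\end{equation}
The first holds because $P_0^n(S_n\ge1)\le\alpha_n$ by Markov's inequality. The second holds because the likelihood ratio is at most $\alpha_n^{-z}$ on $\{S_n\le z\}$.

Fix $s>0$. For $h=s/L_n<1$ we have $\int p_n^{1-h}dt=1-h\int\psi(p_n)\,dt$. So Lemmas \ref{l1} and \ref{l2} give, under $P_n^n$,
\begin{equation}\label{LS}
Ee^{-sS_n}=\Big(1-\frac{s\tau_n}n\Big[\int k_s\,d\mu+o(1)\Big]\Big)^n.
\end{equation}
Pass to a subsequence on which $\tau_n\to\tau$. If $\tau=\infty$, then (\ref{LS}) yields $P_n^n(S_n<1)\le e\,Ee^{-S_n}\to0$. By (\ref{St}) this gives $\beta_n\to1$, contrary to (\ref{int}).

Hence $\tau<\infty$. By (\ref{LZ}) and (\ref{LS}), $Ee^{-sS_n}\to Ee^{-sZ(\tau)}$ for all $s>0$. Since $S_n$ may be negative and $Z(\tau)$ infinite, we consider the tilted probability measures on $\mathbb R$
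$$\frac{e^{-y}P_n^n(S_n\in dy)}{Ee^{-S_n}}\qquad\mbox{and}\qquad\frac{e^{-y}\Pr(Z(\tau)\in dy)}{Ee^{-Z(\tau)}}.$$
The moment generating functions of the former converge on $(-1,1)$ to that of the latter. So the measures converge weakly, by the continuity theorem \cite{Cu}. Integrating the bounded function $e^y\mathbf 1\{y\le z\}$, we obtain
$$P_n^n(S_n\le z)\to\Pr(Z(\tau)\le z)$$
at every real $z$ which is not an atom of $Z(\tau)$. For such points $z<1<z'$, (\ref{St}) gives
$$\Pr(Z(\tau)>z')\le\beta\le\Pr(Z(\tau)>z).$$
Letting $z\uparrow1$ and $z'\downarrow1$ proves (\ref{tau}). Finally $\tau>0$, because $\beta>0$. \hfill$\Box$

\section{Proofs of Theorems \ref{t3}, \ref{t4} and \ref{t5}}\label{S7}

Write $g=f-1$. We first show that the alternative, the level and the power can be prescribed independently.

\begin{lm}\label{l3}
Let $\vartheta_k\to0$, $\ell_k\to\infty$ and $\beta\in(0,1)$. Along a subsequence of $k$ there are strictly increasing integers $n_k$ such that $\theta_{n_k}=\vartheta_k$ and $L_{n_k}=\ell_k$ define an intermediate sequence with $\beta_{n_k}\to\beta$.
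\end{lm}

\noindent{\bf Proof.} Let $\pi_k(j)$ be the power of the NP test against $p_{\vartheta_k}$ at the level $e^{-\ell_k}$, based on $j$ observations. Then $\pi_k(0)=e^{-\ell_k}$, and $\pi_k(j)\to1$ as $j\to\infty$. Replacing the last observation by an auxiliary uniform variable preserves the level of a test and changes its power by at most $\vartheta_k$. Hence $\pi_k(j+1)\le\pi_k(j)+\vartheta_k$. For the least $n_k$ with $\pi_k(n_k)\ge\beta$ we thus have $\pi_k(n_k)\to\beta$ and $n_k\ge(\beta-e^{-\ell_k})/\vartheta_k\to\infty$. It remains to select an increasing subsequence. \hfill$\Box$

\subsection{Proof of Theorem \ref{t3}}

The nonnegative functions $\theta_n^{-2}\phi_{L_n}(1+\theta_ng)$ converge a.e. to $g^2/2$. If $f\notin L_2[0,1]$, then Fatou's lemma gives $\cE_n\to\infty$, and Theorem \ref{t1} applies.

If $f\in L_2[0,1]$, then (\ref{el}) and dominated convergence give $D_n/\theta_n^2\to\frac12\int g^2dt$. Moreover, for $x>0$,
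$$\mu_n((x,\infty])\le\frac{\theta_n^2}{D_n}\int_{\{\log p_n>xL_n\}}g^2\,dt\to0.$$
By Lemma \ref{l1}, (\ref{tail}) holds with $\nu=0$, and Theorem \ref{t2} applies. \hfill$\Box$

\subsection{Proof of Theorem \ref{t4}}

Assume (\ref{IJ}), so that $J(\theta)\ge\delta I(\theta)$ for some $\delta>0$ and all $\theta\le\theta_0$. Then $I$ is finite, $f\log(1+f)$ is integrable, and differentiation under the integral gives
$$\theta I'(\theta)=\int_0^1(p_\theta-1)\log p_\theta\,dt=I(\theta)+J(\theta)\ge(1+\delta)I(\theta).$$
Hence $I(\theta/M)\le M^{-1-\delta}I(\theta)$ for $M\ge1$ and $\theta\le\theta_0$.

Since $\phi(1+v)=\int_0^v\log(1+y)\,dy$ and the integrand is increasing and concave,
$$\tfrac12v\log(1+v)\le\phi(1+v)\le v\log(1+v),\qquad v\ge0.$$
For $v\ge M^2$ we have $1+v\le(1+v/M)^2$, and so $\phi(1+v)\le4M\phi(1+v/M)$. As $I(\theta)=\int\phi(p_\theta)\,dt$, it follows that
$$\int_{\{\theta g\ge M^2\}}\phi(p_\theta)\,dt\le4MI(\theta/M)\le4M^{-\delta}I(\theta).$$
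Take $\theta=\theta_n$ and $M^2=e^{xL_n}-1$. The choice $x=1$ shows that $D_n\sim I(\theta_n)$. An arbitrary $x>0$ then gives $\mu_n((x,\infty])\to0$. Thus $\nu=0$, and Theorem \ref{t2} yields (\ref{KL}).

Conversely, suppose that (\ref{IJ}) fails. Choose $\vartheta_k\to0$, and then $\ell_k\to\infty$ so slowly that $\ell_kJ(\vartheta_k)/I(\vartheta_k)\to0$. There is an absolute constant $C$ such that
$$\phi_L(u)\le CL(u-1-\log u),\qquad u\ge1/2,\quad L\ge2.$$
Indeed, use the first bound in (\ref{el}) for $u\le2$ and the second for $u>2$. So $D_n\le CL_nJ(\theta_n)$ once $\theta_n\le1/2$. For the sequence provided by Lemma \ref{l3} this gives $D_n/I(\theta_n)\to0$, and by Theorem \ref{t1} relation (\ref{KL}) fails. \hfill$\Box$

\subsection{Proof of Theorem \ref{t5}}

We first construct a density $f$ for which every $\nu\in\cN$ occurs in (\ref{tail}). The use of widely separated blocks is borrowed from Doeblin's universal laws, see \cite[Section XVII.9]{Fe}.

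Choose finitely supported probability measures $\rho_k$ on $[1/k,k]$ such that every probability measure on $[0,\infty]$ is the weak limit of a subsequence of $(\rho_k)$. Put $\ell_k=2k^2$ and $w_k=4^{-k^2}$. We define $f$ in steps. At step $k$, let $B_k$ be the maximum of 2 and of all values assigned so far, and put $\vartheta_k=w_k/B_k^2$. For each atom $x$ of $\rho_k$ take an interval, disjoint from the previous ones, of length
$$\vartheta_kw_ke^{-x\ell_k}\rho_k(\{x\})/(x\wedge1),$$
and set $f=e^{x\ell_k}/\vartheta_k$ on it. The integral of $f$ over the intervals of step $k$ is at most $kw_k$, and $\sum kw_k<1/2$. So the total length of all intervals is also below $1/2$. On the rest of $[0,1]$ let $f$ be the constant in $(0,2)$ which makes it a density.

Consider $\int\phi_{\ell_k}(p_{\vartheta_k})\,dt$. On the interval of step $k$ attached to $x$ we have $p_{\vartheta_k}=e^{x\ell_k}+1-\vartheta_k$ and $(x\wedge1)\ell_k\ge2k$. Hence, uniformly in $x$, we have $\ell_k^{-1}\log p_{\vartheta_k}=x+o(1)$ there, and this interval contributes
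$$\vartheta_kw_k\ell_k\,\rho_k(\{x\})(1+o(1)).$$
By (\ref{el}), the earlier intervals and the rest of $[0,1]$ contribute at most $\vartheta_k^2B_k^2=\vartheta_kw_k$. The later intervals contribute at most $\vartheta_k\ell_k\sum_{j>k}jw_j$. Both quantities are $o(\vartheta_kw_k\ell_k)$. So the measures $\mu_n$ built from $(\vartheta_k,\ell_k)$ have the same limits along subsequences as $\rho_k$. By Lemmas \ref{l1} and \ref{l3}, every pair $(\nu,\beta)\in\cN\times(0,1)$ is realized by an intermediate sequence.

It remains to compute $\tau(\nu,\beta)$ for two families of measures, none of which is exceptional. For $\nu=w\delta_\infty$, $0\le w\le1$, the variable $Z(t)$ equals $(1-w)t$ with probability $e^{-wt}$ and is infinite otherwise. So
$$\tau(\nu,\beta)=\min\{b/w,\ 1/(1-w)\}.$$
This continuous function of $w$ takes the values $1$, $1+b$ and $b$ at the points $0$, $b/(1+b)$ and $1$. It therefore covers $[\min\{1,b\},1+b]$.

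For $\nu=x^{-1}\delta_x$, $1/2<x<1$, the process passes the level 1 at its second jump. So $\tau(\nu,\beta)=xc$, and these values cover $(c/2,c)$. As $1+b=1+c-\log(1+c)>c/2$, Theorem \ref{t2} gives all the required limits except possibly $\tau=c$. That one is obtained by a diagonal choice from the sequences corresponding to $x\uparrow1$. \hfill$\Box$

\section{Proofs of Propositions \ref{p2} and \ref{p3}}\label{S8}

\subsection{Proof of Proposition \ref{p2}}

We have $I(\theta)=\int\phi(p_\theta)\,dt$ and $J(\theta)=\int(p_\theta-1-\log p_\theta)\,dt$. The set $\{g<0\}$ contributes $O(\theta^2)$ to each integral. Applying Fubini's theorem on $\{g\ge0\}$, we get for any fixed $y_0>0$
\begin{align*}
I(\theta)&=\int_{y_0\theta}^\infty\log(1+v)\,m(v/\theta)\,dv+O(\theta^2),\\
J(\theta)&=\int_{y_0\theta}^\infty\frac v{1+v}\,m(v/\theta)\,dv+O(\theta^2).
\end{align*}
Take $y_0$ large. In case (i) both integrals are of exact order $\theta^{1/r}$ if $r>1/2$, and $\theta^2\log(1/\theta)$ if $r=1/2$. In case (iii) both are asymptotic to $C\theta^2\log(1/\theta)$. In case (ii) we have $\theta^2=o(m(1/\theta))$, and Potter's bounds \cite[Theorem 1.5.6]{BGT} justify dominated convergence:
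\begin{align*}
\frac{J(\theta)}{m(1/\theta)}&\to\int_0^\infty\frac{v^{1-1/r}}{1+v}\,dv=\frac\pi{|\sin(\pi/r)|},\\
\frac{I(\theta)}{m(1/\theta)}&\to\int_0^\infty\frac{\log(1+v)}{v^{1/r}}\,dv=\frac r{1-r}\cdot\frac\pi{|\sin(\pi/r)|}.
\end{align*}
So (\ref{IJ}) holds in all three cases, and Theorem \ref{t4} gives the assertions. \hfill$\Box$

\subsection{Proof of Proposition \ref{p3}}

Since $H(d_n+M)\sim H(d_n)$ for every fixed $M$, we have $H(d_n)=o(G_n)$. Put $Y=\log f-d_n$. On $\{Y>0\}$ we have $e^Y\le p_n\le e^Y+1$ and $Y\le\log p_n\le Y+1$. Hence, uniformly on this set,
$$\phi_{L_n}(p_n)=\theta_nf\,\big((Y\wedge L_n)+O(1)\big).$$
By Fubini's theorem, this set contributes $\theta_n(G_n+O(H(d_n)))$ to $D_n$. By (\ref{el}), the set $\{Y\le0\}$ contributes at most
$$\theta_n^2+\theta_n^2\int_{\{f\le1/\theta_n\}}f^2dt\le\theta_n^2+\theta_n^{3/2}+\theta_nH(d_n/2)=O(\theta_nH(d_n)),$$
where we have split the integral at $f=\theta_n^{-1/2}$. Therefore $D_n\sim\theta_nG_n$.

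Fix $x>0$. For large $n$ the set $\{\log p_n>xL_n\}$ lies between $\{Y>xL_n\}$ and $\{Y>xL_n-1\}$, and $p_n\sim\theta_nf$ uniformly on the latter. Hence
$$T_n(x)\sim\frac{L_nH(d_n+xL_n)}{G_n}=\frac{H(d_n+xL_n)}{\int_0^1H(d_n+vL_n)\,dv}.$$
For $a<\infty$ the stated limit follows from the uniform convergence theorem \cite[Theorem 1.5.2]{BGT}. For $a=\infty$ we have $H(d_n+xL_n)\sim x^{-\lambda}H(L_n)$. If $\lambda<1$, Karamata's theorem \cite[Theorem 1.5.11]{BGT} gives $G_n\sim L_nH(L_n)/(1-\lambda)$. If $\lambda\ge1$, Fatou's lemma gives $G_n/(L_nH(L_n))\to\infty$.

In all cases (\ref{tail}) holds with the stated $\nu$. This measure has no finite atoms, so it is not exceptional, and (\ref{exact}) completes the proof. \hfill$\Box$

\end{document}
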